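\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Reliable composite likelihood inference without a compatible majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incompatible components of a composite likelihood are usually treated as outliers. The analogy suggests that most components must be compatible, and that a fraction $\eps$ of incompatible ones causes an error proportional to $\eps$. We show that both conclusions fail for conditional sub-models, which constrain one another through the joint distribution. For exponential families with bounded sufficient statistics, we find the exact number of arbitrarily wrong conditionals that root-$n$ estimation can tolerate. For a scalar parameter through which all pairs of variables interact, one compatible sub-model out of $m$ is enough, and its identity need not be known. We then give finite-sample upper and lower bounds for the autologistic model, allowing a single observation, growing $m$ and strong dependence. On random signed networks with mean degree $D\ge\log m$, the minimax error is $n^{-1/2}(m^{-1/2}+\eps D^{-1/2}+\eps^{3/2})$ up to logarithmic factors, for every $\eps$ bounded away from one. No network allows a better exponent than $3/2$.
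\end{abstract}

\section{Introduction}

Composite likelihoods replace an intractable joint density by a product of simple marginal or conditional densities (Lindsay, 1988; Varin et al., 2011). Let $X=(X_1,\dots,X_m)$ have assumed density $f(x|\theta)$, $\theta\in\Theta\subset\mathbb R^p$, and let $f_j(x_j|x_{-j},\theta)$ be the conditional density of site $j$ given the others. The classic design of Besag (1975) has one sub-model for each site:
\begin{equation}\label{CL}
CL(\theta|w,x)=\prod_{j=1}^m f_j(x_j|x_{-j},\theta)^{w_j}.
\end{equation}
When $m$ is large, some of these sub-models are likely to be wrong, and we seldom know which.

Ferrari and Zheng (2015) posed the problem of reliable estimation with such incompatible sub-models, for both marginal and conditional designs. They assume that fewer than $m/2$ sub-models are incompatible and tilt the weights away from components that fit poorly. Their theory keeps $m$ fixed, and they single out the case $m\to\infty$ as a direction for research. Two questions come before any choice of weights. How many incompatible sub-models can be tolerated, and how much accuracy must be lost?

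For $m$ independent normal sub-models with a common mean, the answers are known. A compatible majority is necessary. If a fraction $\eps\le1/4$ have a different mean and each is observed $n$ times, the minimax error is $n^{-1/2}(m^{-1/2}+\eps)$ up to a logarithm (Kotekal and Gao, 2024), much as in the theory of Huber (1964). The accuracy available with no incompatible sub-models is therefore lost once their number exceeds about $m^{1/2}$.

The answers for (\ref{CL}) are different. An interaction between two sites appears in the conditional distributions of both, and the two appearances must agree. A wrong sub-model therefore cannot falsify an interaction that it shares with a compatible one. Building on this observation, we find the exact breakdown number for general exponential families, which can allow $m-1$ incompatible sub-models. For the autologistic model on a random signed network with mean degree $D$, we show that the minimax error is
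\begin{equation}\label{rate}
\frac1{\sqrt n}\left(\frac1{\sqrt m}+\frac{\eps}{\sqrt D}+\eps^{3/2}\right)
\end{equation}
up to powers of $\log m$. A dense network thus keeps its full order of accuracy with about $m^{2/3}$ incompatible sub-models. Formula (\ref{rate}) follows from upper and lower bounds that hold for deterministic networks.

Estimation of the uncontaminated autologistic model from one observation was studied by Chatterjee (2007a), Bhattacharya and Mukherjee (2018) and Dagan et al.\ (2021). Liu et al.\ (2025) and Ghosh et al.\ (2026) robustify sub-likelihoods by density power divergences. Diakonikolas et al.\ (2021) allow whole observations to be corrupted. Closer to our setting, Atchad\'e (2011) studies pseudo-likelihood when missing sites alter some conditionals, and Gaitonde and Mossel (2023) study learning from Glauber dynamics with adversarial sites. For invalid instruments, Sun et al.\ (2021) avoid the majority rule by using interactions that involve more variables than can be invalid; in our problem, pairwise interactions suffice. To our knowledge, neither the breakdown number nor the rate (\ref{rate}) has been obtained before.

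Our estimators use two established ideas. One is estimation by pairwise comparison of candidates, as in Baraud et al.\ (2017). The other is doubly robust estimation of an odds ratio (Chen, 2007; Tchetgen Tchetgen et al., 2010), whose exponential weighting also appears in Vuffray et al.\ (2016). Double robustness confines the damage to a principal submatrix of scores, a pattern studied for other purposes by Ivkov and Schramm (2026).

Section \ref{sec2} describes the model and the estimators. Section \ref{sec3} states their properties and the lower bounds. Section \ref{sec4} gives examples and derives (\ref{rate}), and Section \ref{sec5} discusses what remains open. The theorems are proved in the Appendix.

\section{Methodology}\label{sec2}

\subsection{Incompatible conditional sub-models}

Let $\nu$ be a product of $m$ probability measures. With respect to $\nu$, suppose that
$$
f(x|\theta)\propto p_\theta(x)=\exp\{\theta^TT(x)+T_0(x)\},
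$$
where $T$ and $T_0$ are bounded and $\Theta$ is compact and convex with non-empty interior. We observe the array $\mathbf X=(X^{(1)},\dots,X^{(n)})$. Site $j$ is \emph{compatible} with $\theta$ if, for every $i$, the conditional density of $X_j^{(i)}$ given all other entries is $f_j(\cdot|X^{(i)}_{-j},\theta)$.

Let $\cP_n(\theta,s)$ be the set of densities of $\mathbf X$ with at most $s$ incompatible sites, and put $\eps=s/m$. Compatibility of site $j$ says that the ratio of the true density to the model density does not depend on any entry at that site. Hence $\cP_n(\theta,s)$ consists of the densities
\begin{equation}\label{model}
q(\mathbf x_S)\prod_{i=1}^np_\theta(x^{(i)}),\qquad |S|\le s,\quad q\ge0,
\end{equation}
where $\mathbf x_S$ collects the entries at the sites in $S$. Both $S$ and $q$ are unknown. The factor $q$ can represent omitted interactions, latent variables, selection or serial dependence within $S$. For discrete data, it can also hold these sites at arbitrary values.

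\subsection{Paired scores}\label{paired}

A \emph{candidate} $(a,G)$ consists of a parameter value and a set of $m-s$ sites claimed to be compatible with it. We construct a score that tests one candidate on the part of the model it shares with another. Let $E_G$ integrate out the coordinates in $G$ under $\nu$, and define
$$
\Pi_{GG'}=(I-E_G)(I-E_{G'}),\qquad H_{GG'}=E_G-\tfrac12E_GE_{G'},
$$
so that $I=\Pi_{GG'}+H_{GG'}+H_{G'G}$. The score of $(a,G)$ against $(b,G')$ is
\begin{equation}\label{u}
u(x;a,G;b,G')=\frac{\exp\{(a-b)^TH_{GG'}T(x)\}}{p_a(x)}\,\Pi_{GG'}T(x).
\end{equation}
It does not involve the normalizing constant of the model. We estimate $\theta$ by the first component $\check\theta$ of a minimizer of
\begin{equation}\label{est1}
(a,G)\mapsto\max_{b,G'}\Big\|\frac1n\sum_{i=1}^nu(X^{(i)};a,G;b,G')\Big\|.
\end{equation}
All minimizers are chosen measurably, and $\|\cdot\|$ denotes the Euclidean or the spectral norm.

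\subsection{Edge scores for the autologistic model}\label{edge}

To study large $m$, we consider the autologistic, or Ising, model
\begin{equation}\label{ising}
f(x|\theta)\propto\exp(\theta x^TJx/2),\qquad x\in\{-1,1\}^m,\quad\Theta=[-B,B].
\end{equation}
Here $m\ge3$, $B>0$, and $J$ is a known symmetric matrix with zero diagonal. Write $h=Jx$ and $r_a(\sigma,v)=\sigma-\tanh(av)$. For $j\ne k$, define
\begin{equation}\label{psi}
\psi_{jk}(x;a,b)=r_a(x_j,h_j-J_{jk}x_k)\,r_b(x_k,h_k-J_{jk}x_j)\,e^{-aJ_{jk}x_jx_k}.
\end{equation}
The second factor does not depend on $x_j$, and $\sum_{\sigma=\pm1}r_a(\sigma,v)e^{a\sigma v}=0$. So if site $j$ is compatible with $a$, then $\psi_{jk}$ has mean zero given $x_{-j}$, for every $b$. When $a=b$, (\ref{psi}) is symmetric in $j$ and $k$. It is then the doubly robust odds ratio score, which is unbiased if \emph{either} site is compatible.

For a set $\mathcal E$ of ordered pairs, put
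$$
U_{\mathcal E}(a,b)=\sum_{i=1}^n\ \sum_{(j,k)\in\mathcal E,\,j\ne k}J_{jk}\psi_{jk}(X^{(i)};a,b).
$$
Let $\mathcal E(S,S')$ be the set of pairs outside $(S\times S)\cup(S'\times S')$. The estimator $\hat\theta_s$ is computed in two steps.
\begin{enumerate}
\item[(1)] Choose $(\tilde\theta,\tilde G)$ to minimize $\max_{b,G'}|U_{G\times G'}(a,b)|$ over $(a,G)$, where $a,b\in\Theta$ and $|G|=|G'|=m-s$.
\item[(2)] If $\eps>\eps_0$, set $\hat\theta_s=\tilde\theta$. Otherwise choose $(\hat\theta_s,\hat S)$ to minimize $\max_{S'}|U_{\mathcal E(S,S')}(a,a)|$ over $(a,S)$, where $a\in\Theta$, $|a-\tilde\theta|\le\zeta$ and $|S|=|S'|=s$.
\end{enumerate}
The positive constants $\zeta$ and $\eps_0$ are fixed in Theorem \ref{thm2}. Step 1 locates $\theta$ without a majority. Step 2 refines the estimate, and discards an edge only when both of its ends are suspect.

\subsection{Computing}

For $s>0$ these definitions involve a search over subsets, and we do not claim that they are practical for large $m$. The untrimmed estimator $\hat\theta_0$ involves only searches over one or two scalars. Theorem \ref{thm2}(b) shows that it is already robust when $n$ is bounded and $\eps$ is small.

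\section{Properties}\label{sec3}

\subsection{The number of incompatible sub-models that can be tolerated}

Let $s^\ast$ be the smallest $s$ for which there are a vector $v\ne0$, sets $S,S'$ of size at most $s$, and bounded functions $\alpha,\beta$ such that
\begin{equation}\label{split}
v^TT(x)=\alpha(x_S)+\beta(x_{S'})\qquad\nu\text{-almost everywhere}.
\end{equation}

\begin{theorem}\label{thm1}
Let the observations be independent with common density $g$.
\begin{enumerate}
\item[(a)] If $s<s^\ast$, there is a constant $C$, depending only on the model, such that
$$
E\|\check\theta-\theta\|^2\le\frac{C}{\eta^2n}
$$
for all $n\ge1$, $\theta\in\Theta$, $\eta>0$ and $g\in\cP_1(\theta,s)$ with $g\ge\eta$.
\item[(b)] If $s\ge s^\ast$, some density bounded away from zero belongs to both $\cP_1(\theta,s)$ and $\cP_1(\theta',s)$ with $\theta\ne\theta'$. No estimator is then consistent.
\end{enumerate}
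\end{theorem}

The estimator does not use $\eta$. Part (a) needs no separation between compatible and incompatible sub-models, so it covers departures that shrink with $n$. If $T$ is additive across sites, then $s^\ast\le\lceil m/2\rceil$, which is the majority rule. Interactions can raise $s^\ast$ to $m$.

\subsection{Error with a large number of sub-likelihoods}

For model (\ref{ising}), define the minimax error
$$
R_{n,s}=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{P\in\cP_n(\theta,s)}\{E_P(\hat\theta-\theta)^2\}^{1/2}.
$$
We use two conditions:
\begin{itemize}
\item[](C1) $\|J\|\le1$;
\item[](C2) for some $\gamma>0$, $\sum_{j\in G,\,k\in G'}J_{jk}^2\ge\gamma m$ whenever $|G|=|G'|=m-s$.
\end{itemize}
The first fixes the scale of $\theta$. The second says that any two candidates share enough interactions. Since $B$ is arbitrary, no weak dependence is assumed. Write $J_{AA'}$ for the submatrix with rows $A$ and columns $A'$, and let
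$$
\rho_s=\max_{|A|,|A'|\le s}\|J_{AA'}\|,\qquad
\kappa_s=\max_{|A|,|A'|\le s}\ \max_{\|u\|_\infty,\|v\|_\infty\le1}u^TJ_{AA'}v .
$$
Note that $\kappa_s\le s\rho_s$ and $\rho_s\le1$.

\begin{theorem}\label{thm2}
Assume (C1) and (C2). There are positive $\zeta$, $\eps_0$ and $C$, depending only on $B$ and $\gamma$, such that the following hold for all $n\ge1$, $\theta\in\Theta$ and $P\in\cP_n(\theta,s)$.
\begin{enumerate}
\item[(a)] The estimator $\hat\theta_s$ satisfies
$$
\{E_P(\hat\theta_s-\theta)^2\}^{1/2}\le\frac C{\sqrt n}\left[\frac1{\sqrt m}+\min\left\{\eps\rho_s\sqrt{\log(e/\eps)},\ \frac{\kappa_s}{m}\log^3m\right\}\right],
$$
where the minimum is zero if $s=0$.
\item[(b)] If $\eps\le\eps_0$, the estimator $\hat\theta_0$, which does not use $s$, satisfies
$$
\{E_P(\hat\theta_0-\theta)^2\}^{1/2}\le C\left(\frac1{\sqrt{nm}}+\frac{\kappa_s}m\right).
$$
\end{enumerate}
\end{theorem}

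The cost of incompatibility is thus bounded by the interaction that fits \emph{inside} small sets of sites. Edges joining incompatible sites to the rest of the network remain usable.

\subsection{Lower bound}

\begin{theorem}\label{thm3}
Assume (C1), and let $\bar w=\max\{1,\max_j\sum_k|J_{jk}|\}$. There is $c>0$, depending only on $B$, such that for all $n\ge1$ and $0\le s<m$,
$$
R_{n,s}\ge\frac c{\sqrt n}\left(\frac1{\sqrt m}+\frac{\eps}{\bar w}+\frac{\eps^{3/2}}{\log^2m}\right).
$$
\end{theorem}

The last term holds for every network. Its proof has two stages, which we describe for $n=1$, ignoring logarithms. First, a shift $t$ in $\theta$ is imitated by shifts of size $t/\eps$ in the interactions of a random fraction $\eps$ of the sites. This is not yet permissible, because it changes the conditionals of the other sites, typically by $t/\sqrt\eps$. Second, those changes are absorbed by making a further fraction $t/\sqrt\eps$ of the sites incompatible. The two fractions balance at $t=\eps^{3/2}$.

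\section{Examples}\label{sec4}

\subsection{Example 1: Pairwise interactions on a graph}

Let $p=1$ and $T(x)=\sum_jt_j(x_j)+\sum_{j\sim k}t_{jk}(x_j,x_k)$, on a graph with no isolated vertices, and suppose that no $t_{jk}$ is additive. Equation (\ref{split}) holds if and only if $\Pi_{GG'}T=0$ for $G=S^c$ and $G'=S'^c$. The operator $\Pi_{GG'}$ keeps exactly those terms of the Hoeffding decomposition that meet both $G$ and $G'$. Therefore
$$
s^\ast=m-\ell^\ast,
$$
where $\ell^\ast$ is the largest common size of two disjoint vertex sets with no edge between them.

On a square lattice $\ell^\ast=m/2-O(\sqrt m)$, so the majority rule is essentially correct. On a $D$-regular graph whose non-trivial eigenvalues are at most $\lambda$ in absolute value, the expander mixing lemma gives $\ell^\ast\le\lambda m/D$. Any incompatible fraction below $1-\lambda/D$ can then be tolerated. On the complete graph $\ell^\ast=0$, and a single compatible sub-model suffices.

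\subsection{Example 2: The autologistic model on a lattice}

Let $J$ be one quarter of the adjacency matrix of a square lattice, and let $\eps\le1/8$. There are at least $m$ edges, so (C2) holds with $\gamma=1/16$. Also (C1) holds and $\bar w=1$. Theorems \ref{thm2} and \ref{thm3} give
$$
cn^{-1/2}(m^{-1/2}+\eps)\le R_{n,s}\le Cn^{-1/2}\{m^{-1/2}+\eps\sqrt{\log(e/\eps)}\}.
$$
On a lattice, the analogy with independent outliers gives the right answer.

\subsection{Example 3: Random signed networks}

Let $\log m\le D\le m$. Let $\xi$ be symmetric with zero diagonal, with independent entries above the diagonal that equal $1$ or $-1$ with probability $D/(2m)$ each and are otherwise zero. Put $J=\xi/(c_0\sqrt D)$ for a large absolute constant $c_0$. The case $D=m$ is the Sherrington--Kirkpatrick model with binary couplings.

\begin{corollary}\label{cor}
Fix $B>0$ and $\delta\in(0,1)$, and let $r_{n,s}$ denote (\ref{rate}). With probability tending to one over the network as $m\to\infty$,
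$$
c\,r_{n,s}/\log^2m\le R_{n,s}\le C\,r_{n,s}\log^4m
$$
simultaneously for all $n\ge1$ and $s\le(1-\delta)m$. The constants depend only on $B$ and $\delta$.
\end{corollary}

To verify this, note that the following events have probability tending to one. First, $\|\xi\|\le C(\sqrt D+\sqrt{\log m})$ by Bandeira and van Handel (2016, Corollary 3.12), which gives (C1). Second, by Chernoff's inequality all degrees are $O(D)$, so $\bar w\le C\sqrt D$. Third, two given sets of size at least $\delta m$ are joined by at least $c\delta^2mD$ edges, except with probability $\exp(-c\delta^2mD)$. A union bound over at most $4^m$ pairs gives (C2).

Finally, for $u,v\in\{0,\pm1\}^m$ with at most $s$ non-zero entries, $u^T\xi v$ is a sum of independent centered terms bounded by $2$, with total variance at most $2s^2D/m$. There are at most $\exp\{Cs\log(e/\eps)\}$ such pairs. Bernstein's inequality gives, simultaneously for all $s\ge1$,
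$$
\kappa_s/m\le C\big\{\eps^{3/2}\sqrt{\log(e/\eps)}+\eps D^{-1/2}\log(e/\eps)\big\}.
$$
The corollary now follows from Theorems \ref{thm2} and \ref{thm3}.

Up to logarithms, the rate $(nm)^{-1/2}$ survives exactly until $s$ reaches $\min\{(mD)^{1/2},m^{2/3}\}$. Even when 99\% of the sub-models are incompatible, Theorem \ref{thm2}(a) gives an error $O(n^{-1/2})$ uniformly in large $m$. For one observation and $\eps\le\eps_0$, the simple estimator $\hat\theta_0$ attains the minimax rate up to logarithms.

\section{Conclusion and final remarks}\label{sec5}

Conditional sub-likelihoods check one another through the interactions they share. Using these checks removes the need for a compatible majority on well-connected graphs. On dense signed networks, it also lowers the cost of incompatibility from $\eps$ to the best possible order $\eps^{3/2}$.

The results have several limits. The logarithmic gap in Corollary \ref{cor} leaves open whether the error can tend slowly to zero when $n$ and $\eps$ are fixed and $D\to\infty$. The bounds refer to the class (\ref{model}), in which incompatible sites need not behave independently and identically across observations. The upper bounds cover independent and identically distributed data, but we have proved the lower bound for that subclass only when $n=1$. Condition (C2) does not hold uniformly for regular graphs of growing degree with equal positive couplings. Finally, the argument relies on conditional sub-models and makes no claim about marginal designs. Whether (\ref{rate}) can be attained in polynomial time for large $n$ is a natural next question.

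\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm1}}

For (b), take $v,\alpha,\beta$ from (\ref{split}), an interior point $\theta$ and a small $t\ne0$. Then $p_\theta e^{t\alpha}=p_{\theta+tv}e^{-t\beta}$. After normalization, this is the required density.

For (a), write $g=q(x_{S_0})p_\theta$ with $|S_0|=s$, and put $G_0=S_0^c$. The function $H_{G_0G'}T$ depends only on $x_{S_0}$, and $E_{G_0}\Pi_{G_0G'}=0$. Hence $u(X;\theta,G_0;b,G')$ has mean zero for every $(b,G')$. Let $Z$ be the value of (\ref{est1}) at $(\theta,G_0)$. The scores are uniformly bounded and Lipschitz in $b$, and there are finitely many $G'$. The entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $EZ^2\le C/n$.

The identity $I=\Pi_{GG'}+H_{GG'}+H_{G'G}$ implies
$$
u(x;b,G';a,G)=u(x;a,G;b,G')\exp\{-(b-a)^T\Pi_{GG'}T(x)\}.
$$
The fraction in (\ref{u}) is bounded away from zero, and $z(1-e^{-z})\ge cz^2$ on bounded intervals. So, for every $x$,
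$$
(b-a)^T\{u(x;a,G;b,G')-u(x;b,G';a,G)\}\ge c\{(b-a)^T\Pi_{GG'}T(x)\}^2 .
$$
Apply this to $(\theta,G_0)$ and the minimizer of (\ref{est1}), and average over the sample. Both average scores have norm at most $Z$. Thus $c\hat\lambda\|\check\theta-\theta\|\le2Z$, where $\hat\lambda$ is the minimum over $G,G'$ of the smallest eigenvalue of the sample second moment matrix of $\Pi_{GG'}T$.

If $v^T\Pi_{GG'}T=0$ almost everywhere, then (\ref{split}) holds. Since $s<s^\ast$, the second moment matrices under $\nu$ therefore have eigenvalues at least some $\lambda_0>0$. Under $g$ they are at least $\eta\lambda_0$, and Chebyshev's inequality gives $P(\hat\lambda<\eta\lambda_0/2)\le C/(\eta^2n)$. As $\Theta$ is bounded, (a) follows.

\subsection*{Lemmas for Theorem \ref{thm2}}

In this subsection and the next, constants depend only on $B$ and $\gamma$. Stack the observations into $x\in\{-1,1\}^N$, where $N=nm$, and put $K=I_n\otimes J$ and $h=Kx$. Then $\|h\|\le\sqrt N$ and every row of $K$ has norm at most one. Write $x^l$ for $x$ with its $l$th sign reversed, and let $\|Z\|_\ast=\inf\{t>0:Ee^{Z^2/t^2}\le2\}$.

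Call $\phi(\sigma,v)$ \emph{admissible} if $\phi(\sigma,0)$, $\phi(1,v)-\phi(-1,v)$ and the first three derivatives in $v$ are bounded by a constant depending only on $B$. For $a\ne b$ in $\Theta$, the functions $r_b$, $\partial_br_b=-v/\cosh^2(bv)$ and $(r_b-r_a)/(b-a)$ are admissible. Put $\phi_j=\phi(x_j,h_j)$ and $\bar\phi_j=1+|\phi_j|$. Then $\|\bar\phi\|\le C\sqrt N$, and $\bar\phi_j\le3$ when $\phi=r_b$. For an $N\times N$ matrix $W$ with zero diagonal, define
$$
F[W;\phi,\chi]=\sum_{j,k}W_{jk}\,\phi(x_j,h_j-K_{jk}x_k)\,\chi(x_k,h_k-K_{jk}x_j)\,e^{-\theta K_{jk}x_jx_k}.
$$

\begin{lemma}\label{conc}
Let $\phi,\chi$ be admissible and let $W$ be supported on $A\times A'$.
\begin{enumerate}
\item[(i)] For every $x$, $|F[W;\phi,\chi]|\le C\|W\|\,\|\bar\phi_A\|\,\|\bar\chi_{A'}\|$.
\item[(ii)] Suppose that $W$ is non-random, that all entries indexed by $A$ belong to compatible sites, and that $L^2\ge|A|+\max_x\|\bar\chi_{A'}\|^2$. Then $\|F[W;r_\theta,\chi]\|_\ast\le C\|W\|L$.
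\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Let $\Phi(\sigma,\sigma',v,v';z)=\phi(\sigma,v-z\sigma')\chi(\sigma',v'-z\sigma)e^{-\theta z\sigma\sigma'}$. Then
\begin{equation}\label{expand}
F=\phi^TW\chi+\sum_{j,k}W_{jk}K_{jk}R_{jk},\qquad
R_{jk}=\int_0^1(\partial_z\Phi)(x_j,x_k,h_j,h_k;tK_{jk})\,dt.
\end{equation}
The function $R_{jk}$ and its first two derivatives in $(h_j,h_k)$ are bounded by $C\bar\phi_j\bar\chi_k$. This bound persists if the signs $x_j,x_k$ are changed and $h_j,h_k$ are moved by at most $2$. By Cauchy--Schwarz, the matrix $(|W_{jk}K_{jk}|)$ has row and column sums at most $\|W\|$, so its norm is at most $\|W\|$. This proves (i).

For (ii), take $\phi=r_\theta$ and put
$$
d_l=\sum_k|W_{lk}K_{lk}|\bar\chi_k+\bar\chi_l\sum_j|W_{jl}K_{jl}|,\qquad\text{so that }\|d\|\le2\|W\|L.
$$
Let $F_j$ be the contribution of row $j$ to $F$. As in Section \ref{edge}, $E(F_j|x_{-j})=0$. By (\ref{expand}), $|F_j|\le2|(W\chi)_j|+Cd_j$. This gives the first of the two bounds
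\begin{equation}\label{two}
\sum_jF_j^2\le C\|W\|^2L^2,\qquad\sum_l\{F(x^l)-F(x)\}^2\le C\|W\|^2L^2 .
\end{equation}

To prove the second, note that reversing $x_l$ changes $h_j$ by $-2x_lK_{jl}$. Let $M$ be the matrix whose $l$th column is the resulting change in the vector $(\phi_j)$. Its diagonal is bounded, and for $j\ne l$,
$$
M_{jl}=-2\,\partial_v\phi(x_j,h_j)K_{jl}x_l+O(K_{jl}^2).
$$
Both $K$ and $(K_{jl}^2)$ have norm at most one, so $\|M\|\le C$. The same holds for the corresponding matrix $M'$ for $\chi$. The change in $\phi^TW\chi$ is
$$
(M^TW\chi)_l+(M'^TW^T\phi)_l+(M^TWM')_{ll}.
$$
As vectors indexed by $l$, all three terms have norm at most $C\|W\|L$. For the last one, use the Frobenius bound $\|W\|_F\le\|W\|\,|A|^{1/2}$.

Next, $R_{jk}$ changes by
$$
-2x_l(K_{jl}\partial_{h_j}R_{jk}+K_{kl}\partial_{h_k}R_{jk})+O\big(\bar\chi_k[K_{jl}^2+K_{kl}^2+1\{l\in\{j,k\}\}]\big).
$$
So the sum in (\ref{expand}) changes by $-2x_l(Kg)_l+O(\sum_jK_{jl}^2d_j+d_l)$, where the vector $g$ does not depend on $l$ and $|g_j|\le Cd_j$. The vector of these changes has norm at most $C\|d\|$, which proves (\ref{two}).

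We finish with the method of Chatterjee (2007b). The quantity $\min\{F(x),F(x^j)\}$ does not depend on $x_j$. Hence, for $t>0$,
\begin{align*}
EFe^{tF}&=\sum_jEF_j\big[e^{tF(x)}-e^{t\min\{F(x),F(x^j)\}}\big]\\
&\le tE\,e^{tF}\sum_j|F_j|\,|F(x)-F(x^j)|\le Ct\|W\|^2L^2Ee^{tF}.
\end{align*}
Integration gives $Ee^{tF}\le\exp(Ct^2\|W\|^2L^2)$. The same bound holds for $-F$. \hfill$\square$

\medskip
The supremum of a smooth function on $\Theta$ is at most its absolute value at one point plus the integral of its absolute derivative. Applying Lemma \ref{conc}(ii) to $r_\theta$ and $\partial_br_b$, we obtain, for non-random $W$ with compatible rows,
\begin{equation}\label{sup}
\Big\|\sup_{b\in\Theta}|F[W;r_\theta,r_b]|\Big\|_\ast\le C\|W\|\sqrt N .
\end{equation}

\begin{lemma}\label{curv}
Let $\mathcal E\supset G\times G'$ with $|G|=|G'|=m-s$. For every $x\in\{-1,1\}^m$, with $h=Jx$, and all $a,b,a',b'\in\Theta$,
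$$
\Big|\sum_{(j,k)\in\mathcal E}J_{jk}\,r_a(x_j,h_j-J_{jk}x_k)\,r_b(x_k,h_k-J_{jk}x_j)\big(e^{-a'J_{jk}x_jx_k}-e^{-b'J_{jk}x_jx_k}\big)\Big|\ge cm|a'-b'|.
$$
\end{lemma}

\noindent\textit{Proof.} The sign of $r_a(\sigma,v)$ is $\sigma$. By the mean value theorem, each non-zero term has the sign of $b'-a'$ and absolute value at least $e^{-B}J_{jk}^2|r_ar_b|\,|a'-b'|$. Since $\|h\|^2\le m$, at most $\gamma m/4$ sites have $|h_j|>2/\sqrt\gamma$. Removing their rows and columns lowers the sum in (C2) by at most $\gamma m/2$. On the remaining pairs $|r_ar_b|\ge c$, because $|r_a(\sigma,v)|\ge e^{-2B|v|}$. \hfill$\square$

\begin{lemma}\label{tile}
Let $M$ have at most $m$ rows and columns, and let $\kappa=\max\{u^TMv:\|u\|_\infty,\|v\|_\infty\le1\}$. The norms of the rows of $M$ sum to at most $\sqrt2\kappa$, as do those of its columns. Moreover, $M$ can be partitioned into submatrices $M_t$, each with at most $\ell_t$ rows and $\ell_t$ columns, such that
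$$
\sum_t\ell_t\|M_t\|\le C\kappa\log^{5/2}m .
$$
\end{lemma}

\noindent\textit{Proof.} Assume $M\ne0$. The first claim is Khintchine's inequality applied to $E\|Mv\|_1\le\kappa$ for random signs $v$, and likewise to $M^T$. Grothendieck's factorization theorem (Pisier, 2012, Section 2) gives probability vectors $\pi,\pi'$ such that, for all $u,v$,
$$
|u^TMv|\le2\kappa\Big(\sum_j\pi_ju_j^2\Big)^{1/2}\Big(\sum_j\pi'_jv_j^2\Big)^{1/2}.
$$
Replace $\pi$ by the average of three probability vectors: $\pi$, the uniform vector, and the vector proportional to the row norms. Do the same for $\pi'$ with the columns. The inequality then holds with $6\kappa$. All weights are at least $1/(3m)$, and each row or column has norm at most $5\kappa$ times its weight.

For $k=1,2,4,\dots$, group together the rows with weight in $(1/(2k),1/k]$; there are fewer than $2k$ of them. Group the columns in the same way, with index $l$. This gives $O(\log^2m)$ blocks. Consider one with $k\le l$, the other case being symmetric. It has norm at most $6\kappa/\sqrt{kl}$, and its columns have norm at most $5\kappa/l$. Assign these columns independently and uniformly to $l/k$ groups. The larger dimension $\ell_t$ of each resulting submatrix satisfies $E\ell_t^2\le Ck^2$.

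For independent positive semidefinite matrices $Y_j$ of order at most $m$ with $\|Y_j\|\le y$, the matrix Chernoff inequality states that $E\|\sum Y_j\|\le2\|\sum EY_j\|+y\log m$ (Tropp, 2015, Theorem 5.1.1). Applied to $M_tM_t^T$, it gives $E\|M_t\|^2\le C\kappa^2l^{-2}\log m$. By Cauchy--Schwarz, the expectation of $\sum_t\ell_t\|M_t\|$ over this block is at most $C\kappa\sqrt{\log m}$. Choose an assignment that achieves this bound, and sum over the blocks. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm2}}

Let $S_0$ be a set of size $s$ containing the incompatible sites, and put $G_0=S_0^c$ and $[m]=\{1,\dots,m\}$.

\medskip\noindent\textit{The first step.} Let $Z_1=\max_{b,G'}|U_{G_0\times G'}(\theta,b)|$. Both $|U_{G_0\times\tilde G}(\theta,\tilde\theta)|$ and, by minimality, $|U_{\tilde G\times G_0}(\tilde\theta,\theta)|$ are at most $Z_1$. The difference of these two scores is a sum of $n$ expressions of the form in Lemma \ref{curv}, all with the same sign. Hence $cN|\tilde\theta-\theta|\le2Z_1$. By (\ref{sup}) and a union bound over $G'$,
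\begin{equation}\label{pilot}
P(|\tilde\theta-\theta|>t)\le2\binom ms e^{-cNt^2}.
\end{equation}
In particular, $E(\tilde\theta-\theta)^2\le C/n$.

Suppose that $\eps>\eps_0$, and split the sites into $\lceil m/s\rceil$ sets of size at most $s$. By (C2), some resulting block of $J$ has sum of squares at least $cm$. Its rows have norm at most one, so the first claim of Lemma \ref{tile} gives $\kappa_s\ge cm$, and then $\rho_s\ge c$. This proves (a) for $\eps>\eps_0$.

\medskip\noindent\textit{The second step.} Let $\eps\le\eps_0$, and work on the event $|\tilde\theta-\theta|\le\zeta$. Write $\hat\theta=\hat\theta_s$ and $\Delta=\hat\theta-\theta$. Then $|\Delta|\le2\zeta$, and we may assume $\Delta\ne0$. Let $K_0$ be $K$ with the rows belonging to sites in $S_0$ set to zero. Define
$$
Z_2=\sup_b|F[K_0;r_\theta,r_b]|,\qquad Z_3=\max_{|S|=s}|U_{\mathcal E(S,S_0)}(\theta,\theta)|.
$$
By (\ref{sup}), $\|Z_2\|_\ast\le C\sqrt N$.

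Put $\mathcal E=\mathcal E(\hat S,S_0)$, and let $W$ be $K$ restricted to these pairs in each observation. It is symmetric, and $\|W\|\le4$ by inclusion--exclusion. Since $(\theta,S_0)$ is eligible in Step 2, both $|U_{\mathcal E}(\hat\theta,\hat\theta)|$ and $|U_{\mathcal E}(\theta,\theta)|$ are at most $Z_3$. Lemma \ref{curv} applies because $\mathcal E\supset\hat S^c\times G_0$, and it gives
$$
|U_{\mathcal E}(\hat\theta,\hat\theta)-F[W;r_{\hat\theta},r_{\hat\theta}]|\ge cN|\Delta|.
$$
With $\phi=(r_{\hat\theta}-r_\theta)/\Delta$, bilinearity and symmetry give
$$
F[W;r_{\hat\theta},r_{\hat\theta}]=U_{\mathcal E}(\theta,\theta)+2F[K_0;r_\theta,r_{\hat\theta}-r_\theta]+2\Delta F[W-K_0;r_\theta,\phi]+\Delta^2F[W;\phi,\phi].
$$
The matrix $W-K_0$ has at most $2ns$ non-zero rows. Lemma \ref{conc}(i) bounds the last two terms, and we obtain
$$
cN|\Delta|\le2Z_3+4Z_2+CN(\sqrt\eps+\zeta)|\Delta|.
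$$
Choose $\zeta$ and $\eps_0$ small enough to absorb the last term. Then
\begin{equation}\label{delta}
|\Delta|\le C(Z_2+Z_3)/N .
\end{equation}
Decrease $\eps_0$ further, so that the bound (\ref{pilot}) at $t=\zeta$ is at most $2e^{-cN\zeta^2/2}$. The excluded event then contributes at most $C/N$ to the mean squared error.

\medskip\noindent\textit{Bounding $Z_3$.} For $A\subset G_0$, put $Y(A,A')=U_{A\times A'}(\theta,\theta)$. By the symmetry of $\psi_{jk}(x;\theta,\theta)$,
$$
U_{\mathcal E(S,S_0)}(\theta,\theta)=Y(G_0,[m])+Y(G_0,S_0)-Y(S\cap G_0,S)-Y(S\cap G_0,S\cap S_0).
$$
The first two terms do not depend on $S$ and have $\|\cdot\|_\ast$ norm at most $C\sqrt N$. The others vanish if $s=0$. For $s\ge1$, they are bounded by the maximum $Z_4$ of $|Y(A,A')|$ over $A\subset G_0$ and $|A|,|A'|\le s$. If $|A|,|A'|\le\ell$, Lemma \ref{conc}(ii) gives
$$
\|Y(A,A')\|_\ast\le C\|J_{AA'}\|\sqrt{n\ell},
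$$
and there are at most $(em/\ell)^{2\ell}$ such pairs. Taking $\ell=s$ yields $EZ_4^2\le Cns^2\rho_s^2\log(e/\eps)$.

For the other bound, let $\Xi$ be the maximum of $|Y(A,A')|/(\ell\|J_{AA'}\|\sqrt n)$ over all $\ell\le m$ and all such pairs with $J_{AA'}\ne0$. Then
$$
P(\Xi>t)\le2\sum_{\ell\ge1}(em)^{2\ell}e^{-c\ell t^2},
$$
so $E\Xi^2\le C\log m$. Since $Y$ is additive over partitions of a block, Lemma \ref{tile} gives $Z_4\le C\,\Xi\sqrt n\,\kappa_s\log^{5/2}m$. Substituting the two bounds for $Z_4$ in (\ref{delta}) proves (a).

\medskip\noindent\textit{The untrimmed estimator.} Run both steps with $s=0$, while $S_0$ keeps its meaning. By Lemmas \ref{curv} and \ref{conc}(i),
$$
cN|\tilde\theta-\theta|\le2\sup_b|F[K;r_\theta,r_b]|\le2Z_2+C\sqrt\eps\,N .
$$
For small $\eps_0$, it follows that $P(|\tilde\theta-\theta|>\zeta)\le C/N$. The derivation of (\ref{delta}) applies with $W=K$ and
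$$
Z_3=|Y(G_0,[m])+Y(G_0,S_0)+U_{S_0\times S_0}(\theta,\theta)|.
$$
By (\ref{expand}) and the first claim of Lemma \ref{tile},
$$
|U_{S_0\times S_0}(\theta,\theta)|\le n\Big(4\kappa_s+C\sum_{j,k\in S_0}J_{jk}^2\Big)\le Cn\kappa_s.
$$
This proves (b).

\subsection*{Proof of Theorem \ref{thm3}}

In this proof, $C$ denotes an absolute constant and distances between laws are in total variation. The next lemma is known; we include a proof based on the decomposition of Bauerschmidt and Bodineau (2019).

\begin{lemma}\label{weak}
Let $x\in\{-1,1\}^d$ have probabilities proportional to $\exp(x^TMx/2+g^Tx)$, where $M$ is symmetric and $\|M\|\le1/4$. Then, for every $v$,
$$
Var(v^Tx)\le2\|v\|^2,\qquad E\exp\{v^T(x-Ex)\}\le\exp(\|v\|^2).
$$
\end{lemma}

\noindent\textit{Proof.} Adding $I/4$ to $M$ does not change the law, so assume $0\preceq M\preceq I/2$. Draw $z|x\sim N(M^{1/2}x,I)$. Given $z$, the coordinates of $x$ are independent with means $\tanh(g+M^{1/2}z)$. The negative log-density of $z$ has Hessian at least $I-M\succeq I/2$. The inequality of Brascamp and Lieb (1976) then gives $Var\,\varphi(z)\le2E\|\nabla\varphi(z)\|^2$ for smooth $\varphi$. So $Var\,E(v^Tx|z)\le\|v\|^2$, while $Var(v^Tx|z)\le\|v\|^2$. This proves the variance bound for every $g$. It therefore bounds the Hessian of the cumulant generating function everywhere, which gives the second claim. \hfill$\square$

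\medskip
If $d=m$, $g=0$ and $M$ has zero diagonal, then $Ex=0$, and Cauchy--Schwarz gives
\begin{equation}\label{mean}
|E\,x_j(Jx)_j|=|E\tanh\{(Mx)_j\}(Jx)_j|\le2\|M\|.
\end{equation}

We use two standard devices. The first is Le Cam's bound: if a mixture of members of $\cP_n(\theta,s)$ is within $1/2$ of a mixture of members of $\cP_n(\theta',s)$, then $R_{n,s}\ge|\theta-\theta'|/4$. The second we call \emph{expanding the product}. A law proportional to $p(\mathbf x)\prod_k\{1+g_k(\mathbf x)\}$, with $g_k\ge0$, is the marginal of a law on $(\mathbf x,A)$ proportional to $p(\mathbf x)\prod_{k\in A}g_k(\mathbf x)$. Given $\mathbf x$, the set $A$ contains $k$ with probability $g_k/(1+g_k)$.

Write $P_\theta$ for the law of $n$ independent observations from (\ref{ising}), and put
$$
y_j=\sum_{i=1}^nx_j^{(i)}(Jx^{(i)})_j,\qquad\text{so that }P_\theta(\mathbf x)\propto\exp\Big(\frac\theta2\sum_jy_j\Big).
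$$
It suffices to prove the three terms separately. Below, $c>0$ is a sufficiently small constant depending only on $B$.

\medskip\noindent\textit{The first term.} Let $t=c/\sqrt{nm}$. The normalizing constant of $P_t$ relative to $P_0$ is at least one. By (\ref{mean}), $D_{KL}(P_t,P_0)\le(t/2)\sum_jE_ty_j\le nmt^2=c^2$. Pinsker's inequality and Le Cam's bound finish this case. From now on, assume $s\ge1$.

\medskip\noindent\textit{The second term.} Let $t=c\eps/(\bar w\sqrt n)$. For an unordered pair $e=\{j,k\}$, put $z_e=J_{jk}\sum_ix_j^{(i)}x_k^{(i)}$, and let $Q(\mathbf x)\propto\exp(t\sum_e|z_e|)$. Given all other sites, the density of $\mathbf x_j$ relative to the uniform law is at most $\exp(t\sum_{e\ni j}|z_e|)$. By Jensen's inequality with weights proportional to $|J_{jk}|$, its second moment under the uniform law is at most $2\exp(2t^2\bar w^2n)\le4$. By Cauchy--Schwarz, $E_Q|z_e|\le2|J_{jk}|\sqrt n$.

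For either sign, write
$$
e^{t|z_e|}=e^{\pm tz_e}\{1+(e^{t|z_e|\mp tz_e}-1)\}
$$
and expand the product. Given $\mathbf x$, the pair $e$ is selected with probability at most $2t|z_e|$. Given the selected pairs, the law has the form (\ref{model}), with $\theta=\pm t$ and $S$ the set of their endpoints. Moreover $E|S|\le4tm\bar w\sqrt n=4cs$. By Markov's inequality, $Q$ is within $4c$ of a mixture of members of $\cP_n(\pm t,s)$, for each sign. Le Cam's bound applies.

\medskip\noindent\textit{The third term: two close mixtures.} This stage uses moment matching, as in Lepski et al.\ (1999), and parallels the mean-shift construction of Kotekal and Gao (2024). Set
$$
k_0=\lceil\log m\rceil+5,\qquad\Lambda=\frac{c\sqrt\eps}{\sqrt n\log^{3/2}m},\qquad\tau=\frac{c\eps\Lambda}{\sqrt{\log m}}=\frac{c^2\eps^{3/2}}{\sqrt n\log^2m}.
$$
For $1\le k\le k_0$, let
$$
\lambda_k=k\Lambda,\qquad a_k=\frac\tau{\lambda_k}\prod_{l\le k_0,\,l\ne k}\frac{\lambda_l^2-\tau^2}{\lambda_l^2-\lambda_k^2}.
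$$
Lagrange interpolation at the points $\lambda_k^2$ shows that $\sum_ka_k\lambda_k^r=\tau^r$ for all odd $r<2k_0$. Since $\tau<\Lambda$ and
$$
\prod_{l\le k_0,\,l\ne k}\frac{l^2}{|l^2-k^2|}=\frac{2(k_0!)^2}{(k_0-k)!(k_0+k)!}\le2,
$$
we have $|a_k|\le2\tau/\lambda_k$. Consequently,
\begin{equation}\label{coef}
\sum_k|a_k|\le Cc\eps\le1,\qquad\sum_k|a_k|\lambda_k^2\le\frac{Cc^3\eps^2}{n\log m}.
\end{equation}
Define
$$
\Gamma(y)=e^{\tau y}+\sum_k|a_k|e^{-\sgn(a_k)\lambda_ky},\qquad Q_\pm(\mathbf x)\propto\prod_{j=1}^m\Gamma(\pm y_j).
$$
The difference $\Gamma(y)-\Gamma(-y)=2\{\sinh(\tau y)-\sum_ka_k\sinh(\lambda_ky)\}$ has no Taylor terms of degree at most $2k_0$. For $|y|\le1/(k_0\Lambda)$, its absolute value is at most $8/(2k_0+1)!$, while $\Gamma(\pm y)\ge1/e$. Note that $8e/(2k_0+1)!\le1/(100m)$. So on the event
$$
\Omega=\{\max_j|y_j|\le1/(k_0\Lambda)\},
$$
the unnormalized densities of $Q_+$ and $Q_-$ have ratio between $e^{-0.01}$ and $e^{0.01}$.

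Choosing one term from each factor $\Gamma(y_j)$ represents $Q_+$ as a mixture of the laws
$$
P^\mu(\mathbf x)\propto\exp\Big(\sum_j\mu_jy_j\Big),\qquad\mu_j\in\{\tau\}\cup\{-\sgn(a_k)\lambda_k:k\le k_0\}.
$$
Under $P^\mu$ the observations are independent, with coupling matrix $M=\diag(\mu)J+J\diag(\mu)$, and
$$
\|M\|\le2k_0\Lambda\le1/(4\sqrt n).
$$
By (\ref{mean}), $|Ey_j|\le\sqrt n/2$. Since $|x_j(Jx)_j|=|(Jx)_j|$, Lemma \ref{weak} shows that the $n$ summands of $y_j$ have $\|\cdot\|_\ast$ norm at most $C$. Also $1/(k_0\Lambda)\ge\sqrt{n\log m}/(Cc)$. Hoeffding's inequality and a union bound give $P^\mu(\Omega^c)\le0.01$ for every $\mu$.

Thus $Q_+(\Omega^c)\le0.01$, and likewise $Q_-(\Omega^c)\le0.01$. The conditional laws given $\Omega$ are within $0.02$ of each other. Hence $Q_+$ and $Q_-$ are within $0.04$.

\medskip\noindent\textit{The third term: restoring compatibility.} It remains to approximate $Q_+$ by a mixture of members of $\cP_n(2\tau,s)$. Let $\mu'_j=\mu_j-\tau$ and $S_1=\{j:\mu'_j\ne0\}$. Given $\mathbf x\in\Omega$, the probability that $\mu_j=-\sgn(a_k)\lambda_k$ is at most $e^2|a_k|$. By (\ref{coef}) and Markov's inequality, the mixing law gives probability at least $0.98$ to
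\begin{equation}\label{good}
|S_1|\le s/2,\qquad\|\mu'\|^2\le\frac{c^2\eps^2m}{n\log m}.
\end{equation}

Fix such a $\mu$. The density of $P^\mu$ relative to $P_{2\tau}$ is a function of $\mathbf x_{S_1}$ times $\prod_{k\notin S_1}e^{z_k}$, where
$$
z_k=\sum_ix_k^{(i)}g_k^{(i)},\qquad g^{(i)}=J\diag(\mu')x^{(i)}.
$$
Let $\omega^2=\log(100m)$. For $k\notin S_1$, define the following functions of $\mathbf x_{S_1}$, with expectations under $P^\mu$:
$$
\sigma_k^2=\sum_i(g_k^{(i)})^2,\qquad\bar z_k=E(z_k|\mathbf x_{S_1}),\qquad q_k=|\bar z_k|+\sigma_k^2+2\omega\sigma_k .
$$
By (C1) and (\ref{good}),
\begin{equation}\label{sig}
\sum_k\sigma_k^2\le n\|\mu'\|^2\le c^2\eps^2m/\log m .
\end{equation}

We first bound each factor $e^{z_k}$ from below. Let $V=\prod_{k\notin S_1}\max(1,e^{-z_k-q_k})$. Condition on $\mathbf x_{S_1}$ and omit the indices with $\sigma_k=0$, whose factors equal one. With $\beta_k=1+\omega/\sigma_k$,
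$$
1\le V\le\sum_A\exp\Big\{-\sum_{k\in A}\beta_k(z_k+q_k)\Big\},
$$
where $A$ ranges over all subsets of the remaining indices. Indeed, the single term $A=\{k:z_k+q_k<0\}$ is at least $V$.

Lemma \ref{weak} applies to the conditional law of the entries outside $S_1$. Since
$$
\beta_k^2\sigma_k^2-\beta_k(\sigma_k^2+2\omega\sigma_k)=-\omega(\sigma_k+\omega)\le-\omega^2,
$$
the term indexed by $A$ has conditional mean at most $e^{-\omega^2|A|}$. So $EV\le(1+e^{-\omega^2})^m\le e^{0.01}$. The law $P'=VP^\mu/EV$ is at least $e^{-0.01}P^\mu$, and is therefore within $0.01$ of $P^\mu$.

In $P'$, each factor $e^{z_k}$ has been replaced by
$$
\max(e^{z_k},e^{-q_k})=e^{-q_k}\{1+(e^{z_k+q_k}-1)_+\}.
$$
Expand the product, and call the selected set $S_2$. Given $S_2$, the law has the form (\ref{model}) with $\theta=2\tau$ and $S=S_1\cup S_2$. Given $\mathbf x$, site $k$ is selected with probability at most $(z_k+q_k)_+$.

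To bound these probabilities, put $b_k^2=\sum_i\{E(x_k^{(i)}|\mathbf x_{S_1})\}^2$, so that $|\bar z_k|\le\sigma_kb_k$. The conditional mean of $x_k^{(i)}$ given all other entries is $\tanh\{(Mx^{(i)})_k\}$. Jensen's inequality therefore gives $E\sum_{k\notin S_1}b_k^2\le n\|M\|^2m\le m$. By Lemma \ref{weak}, Cauchy--Schwarz and (\ref{sig}),
$$
E\sum_{k\notin S_1}(z_k+q_k)_+\le E\sum_{k\notin S_1}\{2\sigma_kb_k+\sigma_k^2+(2\omega+\sqrt2)\sigma_k\}\le Ccs .
$$
This expectation is under $P^\mu$. Passing to $P'$ changes probabilities by at most $0.01$. So Markov's inequality gives $|S_2|\le s/2$ with probability at least $0.98$ under $P'$.

Adding the three errors, $Q_+$ is within $0.02+0.01+0.02=0.05$ of a mixture of members of $\cP_n(2\tau,s)$. Reversing the signs of $\tau$ and $\mu$ gives the same statement for $Q_-$ and $\cP_n(-2\tau,s)$. The two mixtures are within $0.14$ of each other, so Le Cam's bound gives $R_{n,s}\ge\tau$. This completes the proof.

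\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atchad\'e, Y. F. (2011). Estimation of network structures from partially observed Markov random fields. arXiv:1108.2835.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.

Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician} 24.

Bhattacharya, B. B. and Mukherjee, S. (2018). Inference in Ising models. \emph{Bernoulli} 24.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

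Chatterjee, S. (2007a). Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35.

Chatterjee, S. (2007b). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. \emph{Biometrics} 63.

Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. \emph{Proc. STOC}. arXiv:2004.09370.

Diakonikolas, I., Kane, D. M., Stewart, A. and Sun, Y. (2021). Outlier-robust learning of Ising models under Dobrushin's condition. arXiv:2102.02171.

Ferrari, D. and Zheng, C. (2015). Reliable inference for complex models by discriminative composite likelihood estimation. arXiv:1502.04765.

Gaitonde, J. and Mossel, E. (2023). A unified approach to learning Ising models: beyond independence and bounded width. arXiv:2311.09197.

Ghosh, A., Agostinelli, C. and Basu, A. (2026). A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. arXiv:2608.18914.

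Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.

Ivkov, M. and Schramm, T. (2026). Easy, robust approximate message passing for planted spike models. arXiv:2606.00500.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80.

Liu, T., Mukherjee, S. and Ghosh, A. (2025). Robust estimation for dependent binary network data. arXiv:2510.22177.

Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49.

Sun, B., Liu, Z. and Tchetgen Tchetgen, E. (2021). Semiparametric efficient G-estimation with invalid instrumental variables. arXiv:2110.10615.

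Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika} 97.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica} 21.

Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \emph{Adv. Neural Inf. Process. Syst.} 29.

\endgroup
\end{document}
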